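\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Adv}{\mathrm{Adv}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{On Privacy Amplification by Gossip Swaps:\\ the Critical Crowd Is Exponential in the Alphabet Size}
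\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gossip algorithms for pairwise objectives circulate data by letting neighboring nodes swap observations, and randomized response has been suggested as a way to protect these observations. Swaps also scramble who contributed which report, so they resemble the trusted shuffler that is known to amplify local privacy. We ask whether they can replace it. Let $N$ be the inverse collision probability of the final position of a report. A trusted shuffler hides an $\eps_0$-locally private report as soon as $N\gg e^{\eps_0}$, whatever the data. We show that swaps obey a different law. In the worst case over schedules of fair swaps, and for large $\eps_0$, the threshold is $\Theta(e^{2\eps_0})$ for binary data, $e^{\Theta(k\eps_0)}$ for data with $k$ values, and doubly exponential in $\eps_0$ for unrestricted data. For binary data and fixed $\eps_0$, every schedule nevertheless attains the shuffler's rate $\sqrt{\log(1/\delta)/N}$, with no mixing assumption and no dependence on the size of the network. Swapping the bits of a unary encoding separately therefore gives gossip estimation of $U$-statistics an amplification that does not depend on $k$.
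\end{abstract}

\section{Introduction}

Many learning criteria, in ranking, clustering or metric learning for instance, are averages over pairs of observations. When the observations belong to different devices in a network, such a criterion cannot be evaluated by local computations alone. The gossip algorithms of \citet{pelckmans2009} and \citet{colin2015,colin2016} solve this problem by moving the data: each node carries an auxiliary observation, which it swaps with that of a neighbor whenever their edge is activated. \citet{colin2026} give a non-asymptotic analysis of these methods. As the circulating data may be sensitive, they propose in their Section 6.2 to pass it first through the randomized response protocol of \citet{bell2020}.

That proposal relies on local noise alone, and the swaps play no part in its privacy guarantee. Yet after a few swaps an observer no longer knows where a report came from. In the shuffle model, this kind of anonymity turns a weak local guarantee into a strong central one \citep{erlingsson2019,cheu2019,balle2019,feldman2021}. Since pairwise objectives are invariant under permutations of the sample, an amplification due to swaps would cost no accuracy. This raises a question that, to our knowledge, has not been considered: \emph{how much privacy do the swaps themselves provide?}

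One could wait until the permutation is nearly uniform, but on a large sparse network this takes very long. Before that time, the natural guess is that a report spread over $N$ positions is as safe as in a shuffler with $N$ users. The difficulty is that swapped reports do not move independently. Every move of one report displaces another, so a report leaves a trail that an adversary who knows the other data may try to follow. We find that the guess is wrong, by a margin that depends on the number of values the data can take.

We obtain three results.
(i) We determine the size of crowd that guarantees amplification: up to a constant factor for binary data, and up to a constant factor in the exponent for $k$ values. For unrestricted data it is finite, but doubly exponential in the local privacy parameter.
(ii) For binary data we prove that the shuffler's rate of decay holds on every swap schedule, and that its dependence on $N$ is optimal on every schedule.
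(iii) We deduce a variant of private gossip estimation whose amplification is independent of the alphabet size.

Section~\ref{sec:background} describes the framework and earlier work. Section~\ref{sec:threshold} contains the upper and lower bounds on the threshold, and Section~\ref{sec:bits} the rate for binary data and its application to $U$-statistics. Section~\ref{sec:concl} discusses what remains open. Complete proofs are in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector and $\preceq$ for the order on symmetric matrices. The total variation distance between two distributions is $\frac12\|P-Q\|_1$. The network is a connected graph $\cG=([n],\cE)$ with Laplacian $\mathbf L$ and spectral gap $\lambda_{n-1}$.

\subsection{Swap Schedules - Motivation and Framework}\label{sec:setup}

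\paragraph{Formal setup.}
Node $i$ holds a value $x_i\in\X$ and draws, independently of the other nodes, a report with density $R_{x_i}$. The randomizer $R$ is \emph{$\eps_0$-locally private} if $R_a\le e^{\eps_0}R_b$ for all $a,b\in\X$. The main example is $k$-ary randomized response, in which $\X=[k]$ and $R_a(y)$ is proportional to $e^{\eps_0}$ for $y=a$ and to $1$ for the other $y\in[k]$.

A \emph{swap schedule} is a sequence of edges $e_1,\dots,e_t$ together with probabilities $\theta_1,\dots,\theta_t$. At step $s$, an independent coin makes the endpoints of $e_s$ exchange their reports with probability $\theta_s$. The schedule is \emph{fair} if every $\theta_s$ equals $1/2$. Fix a node $u$, let $J$ be the final position of its report, and define the \emph{crowd} of $u$ by
\[
N=N_u:=\frac1{\|p\|^2},\qquad\text{where } p_j:=\PP(J=j)\enspace.
\]
Thus $1\le N\le n$, and $N=m$ when $J$ is uniform on $m$ nodes.

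\paragraph{Examples.}
Three special cases are of interest.
\begin{itemize}
\item \emph{Gossip with public activations.} The edges are drawn uniformly from $\cE$ and disclosed, and each activated edge swaps on a fair coin. Given the edges, this is a fair schedule, and $p$ is the result of gossip averaging \citep{boyd2006} started from the indicator of $u$.
\item \emph{Asynchronous gossip with hidden activations.} Each edge swaps at every ring of a hidden Poisson clock of rate $1/|\cE|$, up to time $t$. By the Lie--Trotter formula, the law of the resulting permutation is a limit of laws of swap schedules. Theorems~\ref{thm:finite} and~\ref{thm:bits} below extend to it by continuity, with $1/N=[e^{-2t\mathbf L/|\cE|}]_{uu}$.
\item \emph{The trusted shuffler.} A uniform permutation is produced exactly by a suitable schedule \citep[see][]{angel2018}. Here $N=n$.
\end{itemize}

\paragraph{The adversary.}
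We regard the swaps as a preliminary phase, after which each node treats the report it holds as its own observation. The adversary knows the schedule and all values other than $x_u$. It sees neither the coins nor the contents of the messages in this phase. It then sees the report held by \emph{every} node, so that any later gossip computation is post-processing. Let $P_a$ be the law of this view when $x_u=a$. The \emph{advantage} against $u$ is
\[
\Adv_u:=\sup\tfrac12\|P_a-P_b\|_1\enspace,
\]
the supremum being over $a,b\in\X$ and over the values of the other nodes. The view is \emph{$(\eps,\delta)$-private for $u$} if $P_a(A)\le e^\eps P_b(A)+\delta$ for all such choices and all events $A$.

\subsection{Amplification by Shuffling: Known Results}

For a trusted shuffler, \citet{feldman2021} prove $(\eps,\delta)$-privacy with
\begin{equation}\label{eq:fmt}
\eps=O\Big((1-e^{-\eps_0})\sqrt{e^{\eps_0}\log(1/\delta)/n}\Big)
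\end{equation}
whenever $n\ge16e^{\eps_0}\log(2/\delta)$, for any alphabet and any $\eps_0$-locally private randomizer. \citet{takagi2026} give asymptotics adapted to a specific randomizer. The work closest to ours is \emph{network shuffling} \citep{liew2022}, in which the reports follow \emph{independent} random walks and the adversary sees their final positions. Its analysis involves the same sum of squared position probabilities, and gives $\eps=O(e^{3\eps_0/2}/\sqrt n)$ for well-spread walks. \citet{wu2022} recover the shuffler's guarantee once the walks have mixed. None of these bounds deteriorates with the alphabet size. Privacy against the local view of a participant \citep{cyffers2022} is a different question, which we do not address.

Repeated swaps form the interchange process. Estimates of its mixing time \citep[see][for recent ones]{alon2026} can be combined with \eqref{eq:fmt}, but this gives nothing before a number of activations of order $|\cE|/\lambda_{n-1}$. We know of no earlier amplification result for gossip swaps in that range.

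\section{The Threshold for Amplification}\label{sec:threshold}

We first ask how large the crowd must be for the advantage to be small.

\subsection{Non-asymptotic Upper Bounds}

\begin{theorem}[Finite alphabets]\label{thm:finite}
Let $|\X|=k$ and let $R$ be $\eps_0$-locally private. For every swap schedule and every node $u$,
\[
\Adv_u\le\sqrt{\frac{k\,e^{\eps_0}}{2\,N^{1/k}}}\enspace.
\]
\end{theorem}

\begin{proof}[Sketch of proof]
Sort the coins that move the report of $u$ according to the true value $c$ behind the other report on the edge. If $x_u$ were equal to $c$, the coins of class $c$ would leave no trace in the configuration of true values. The probability of reaching the final position factorizes over the $k$ classes. Hence, on every trajectory, one class accounts for at least a $k$-th root of it, and the report is hidden in a crowd of about $N^{1/k}$ reports of that class. See Appendix~\ref{app:upper}.
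\end{proof}

Theorem~\ref{thm:finite} degenerates as $k$ grows. The next result needs no assumption on the alphabet, and so covers real-valued observations.

\begin{theorem}[Arbitrary alphabets]\label{thm:general}
Let $R$ be an $\eps_0$-locally private randomizer on any set $\X$. For every fair schedule and every node $u$ with $N>1$,
\[
\Adv_u\le\frac{100\,(1+\eps_0)\,e^{\eps_0}}{\log N}\enspace.
\]
\end{theorem}

The proof, also in Appendix~\ref{app:upper}, uses the observation of \citet{feldman2021} that every other report imitates that of $u$ with probability $e^{-\eps_0}$. The new step is to show that the randomness in the position of a report is shared among many partners, however often the same two reports meet.

\subsection{A Lower Bound Result for Randomized Response}

Both bounds require far larger crowds than \eqref{eq:fmt}. This is unavoidable, even for randomized response and even when the report of $u$ ends at an exactly uniform position.

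\begin{theorem}[Lower bound]\label{thm:lower}
Let $R$ be $k$-ary randomized response with $k\ge2$. Let $M$ be a power of two such that
\[
M\le\frac{e^{\eps_0/2}}{6k}\enspace,\qquad\text{or}\qquad k=2\ \text{ and }\ M\le\frac{1+e^{\eps_0}}4\enspace.
\]
There exist a tree on $n=M^k$ nodes, a fair schedule using each edge once and a node $u$ such that $N_u=n$ and $\Adv_u\ge1/2$.
\end{theorem}

In the construction, given in Appendix~\ref{app:lower}, the report of $u$ is diluted $k$ times by a factor $M$, each time among reports with a new true value. The reports that it displaces mark its path, and these marks survive the noise.

Define the \emph{critical crowd} $N^\star(k,\eps_0)$ as the supremum of $N_u$ over all networks, fair schedules and $\eps_0$-locally private randomizers on $k$ values for which $\Adv_u\ge1/2$.

\begin{cor}[Critical crowd]\label{cor:critical}
We have
\begin{align*}
\tfrac1{64}\,e^{2\eps_0}&\le N^\star(2,\eps_0)\le16\,e^{2\eps_0}&&\text{if }e^{\eps_0}\ge3\enspace,\\
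\Big(\frac{e^{\eps_0/2}}{12k}\Big)^k&\le N^\star(k,\eps_0)\le\big(2k\,e^{\eps_0}\big)^k&&\text{if }e^{\eps_0/2}\ge6k\enspace,\\
2^{\lfloor e^{\eps_0/2}/12\rfloor}&\le\sup_kN^\star(k,\eps_0)\le\exp\big(200(1+\eps_0)e^{\eps_0}\big)&&\text{if }e^{\eps_0/2}\ge24\enspace.
\end{align*}
\end{cor}

\begin{proof}
The upper bounds restate Theorems~\ref{thm:finite} and~\ref{thm:general}. For the first two lower bounds, take the largest admissible $M$ in Theorem~\ref{thm:lower}. For the last, take $M=2$ and $k=\lfloor e^{\eps_0/2}/12\rfloor$.
\end{proof}

By \eqref{eq:fmt}, the corresponding quantity for a trusted shuffler is $O(e^{\eps_0})$ for every $k$. The last line shows that no bound of the form $\Adv_u\le Ce^{C\eps_0}N^{-c}$, with positive constants independent of the alphabet, can hold for swaps.

\section{The Rate of Amplification for Binary Data}\label{sec:bits}

For $k=2$, Theorem~\ref{thm:finite} locates the threshold but decays only as $N^{-1/4}$ beyond it. We now obtain the optimal decay by a different method, and then use it for general alphabets.

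\subsection{The Shuffler's Rate on Every Schedule}

\begin{theorem}[Optimal rate for bits]\label{thm:bits}
Let $\X=\{0,1\}$ and let $R$ be $\eps_0$-locally private. For every swap schedule, every node $u$ and every $\delta\in(0,1/e]$, the view is $(\eps,\delta)$-private for $u$ with
\[
\eps=\Gamma(\eps_0)\sqrt{\frac{\log(1/\delta)}{N}}\enspace,\qquad
\Gamma(\eps_0):=\begin{cases}40\,\eps_0&\text{if }\eps_0\le1/2,\\(1+e^{\eps_0})^{20}&\text{otherwise.}\end{cases}
\]
Conversely, for binary randomized response and every schedule, $(\eps,\delta)$-privacy for $u$ requires $\eps+\delta\ge\tanh(\eps_0/2)/\sqrt{8N}$.
\end{theorem}

For bounded $\eps_0$, this is \eqref{eq:fmt} with $n$ replaced by $N$. The law of a single report thus controls privacy, although the joint law of the reports may be far from uniform. The exponent $20$ comes from the proof and is not claimed to be sharp.

\begin{proof}[Sketch of proof]
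Swaps preserve the stability of generating polynomials \citep{borcea2009}. We deduce that the likelihood ratio $\Lambda$ between the two hypotheses, as a function of the log-likelihood ratios observed at the nodes, satisfies
\[
-\diag(\nabla\Lambda)\preceq\nabla^2\Lambda\preceq\diag(\nabla\Lambda)\enspace.
\]
We then reveal the final bits gradually through Gaussian noise. Initially $\nabla\Lambda=p$, and the inequality lets $\E\|\nabla\Lambda\|^2$ grow at exponential rate at most one, in any dimension. A coupling turns this second moment bound into a tail bound. See Appendix~\ref{app:bits}.
\end{proof}

The network enters only through the crowd, for which standard estimates are available.

\begin{proposition}[Size of the crowd]\label{prop:crowd}
After $t\ge1$ steps of gossip with public activations, every node $u$ satisfies
\[
\E\Big[\frac1{N_u}\Big]\le\frac1n+\min\bigg\{\Big(1-\frac{\lambda_{n-1}}{2|\cE|}\Big)^t,\ \sqrt{\frac{8|\cE|}{t}}\bigg\}\enspace.
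\]
\end{proposition}

The proof is in Appendix~\ref{app:crowd}. The second term involves only the number of activations per edge, so amplification begins after a bounded number of them on any large connected graph. As an example with hidden activations, on the two-dimensional torus $N$ is of order $m$ after $m=t/|\cE|\in[1,n]$ activations per edge. For $\eps_0\le1/2$ this gives $\eps=O(\eps_0\sqrt{\log(1/\delta)/m})$, whereas mixing requires $m$ to be at least of order $n$.

\subsection{\texorpdfstring{Private Estimation of a $U$-statistic}{Private Estimation of a U-statistic}}

Let $\X=[k]$, let $h$ be a symmetric kernel with matrix $\mathbf K=(h(a,b))_{a,b\in[k]}$, and let $\widehat U_n(h)=n^{-2}\sum_{i,j}h(x_i,x_j)$. Our results suggest swapping bits rather than whole observations. Algorithm~\ref{alg:layers} does so with the unary encoding of \citet{erlingsson2014}. Anonymizing its coordinates separately is known in the shuffle model as attribute fragmenting \citep{erlingsson2020}.

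\begin{algorithm}[t]
\small
\caption{{\sc GoSta} preceded by bitwise swaps}\label{alg:layers}
\begin{algorithmic}[1]
\Require Edges $e_1,\dots,e_t$, flip probability $\pi=1/(1+e^{\eps_0})$, and $v=\pi(1-\pi)/(n(1-2\pi)^2)$
\State Each node $i$ sets $\mathbf y_i\in\{0,1\}^k$ to the indicator of $x_i$ and flips each bit independently with probability $\pi$
\For{$s=1,\dots,t$}
\State For each $c\in[k]$, the endpoints of $e_s$ exchange their $c$-th bits on an independent fair coin
\EndFor
\State Each node $i$ sets $\tilde{\mathbf x}_i=(\mathbf y_i-\pi\one)/(1-2\pi)$
\State Run {\sc GoSta} \citep{colin2015} on $\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_n$ with kernel $\tilde h(\mathbf x,\mathbf x')=\mathbf x^\top\mathbf K\mathbf x'-v\tr\mathbf K$
\end{algorithmic}
\end{algorithm}

\begin{cor}[Amplification independent of the alphabet]\label{cor:protocol}
The reports in Algorithm~\ref{alg:layers} are $2\eps_0$-locally private. Against an adversary who knows the edges and sees every state and message from line~5 onwards, each node $u$ has $\Adv_u\le2(e^{2\eps_0}/N_u)^{1/4}$, and the view is
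\[
\Big(2\,\Gamma(\eps_0)\sqrt{\log(1/\delta)/N_u},\ 2\delta\Big)\text{-private for }u,\qquad\delta\in(0,1/e]\enspace.
\]
The target $\widehat U_n(\tilde h)$ of line~6 is not affected by the swaps, and its expectation is $\widehat U_n(h)$.
\end{cor}

\begin{proof}
Given the edges, the $k$ coordinates are independent instances of the binary model, and changing $x_u$ affects two of them. Apply Theorems~\ref{thm:finite} and~\ref{thm:bits} to these two and compose. The target equals $\bar{\mathbf x}^\top\mathbf K\bar{\mathbf x}-v\tr\mathbf K$, where $\bar{\mathbf x}=n^{-1}\sum_i\tilde{\mathbf x}_i$ is preserved by the swaps. The vector $\bar{\mathbf x}$ has the empirical distribution of the data as its mean and $v\mathbf I_k$ as its covariance, which gives the expectation.
\end{proof}

The convergence guarantees of \citet{colin2026} apply to line~6 as they stand, with kernel $\tilde h$.

\section{Concluding Remarks and Future Work}\label{sec:concl}

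\subsection{Scope of the Guarantees}

A node that reads the reports passing through it during the swap phase knows more than our adversary, and against it we claim only local privacy. Leaked coins, on the other hand, are covered by Theorems~\ref{thm:finite} and~\ref{thm:bits}: one replaces the corresponding $\theta_s$ by $0$ or $1$ and recomputes $N$. Theorem~\ref{thm:lower} concerns the worst schedule with a given crowd. Uniformly random activations on a particular graph may well have a smaller threshold.

\subsection{Conclusion}

Gossip swaps amplify local privacy long before they mix, but the crowd they need depends on the alphabet, which is not so for a trusted shuffler. Three quantitative questions remain. The first is the exact exponent of $N^\star(k,\eps_0)$ for $k\ge3$, which we have placed between $k\eps_0/2$ and $k\eps_0$ to leading order. The second is whether the rate $N^{-1/2}$ holds for whole observations when $k\ge3$. The third is whether our two bounds for bits merge into $\Adv_u=O(e^{\eps_0}/\sqrt N)$.

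\begin{thebibliography}{99}\small
\bibitem[Alon(2026)]{alon2026} G.~Alon. Spectral comparison on Specht modules and mixing of the interchange process. arXiv:2610.22151, 2026.
\bibitem[Angel and Holroyd(2018)]{angel2018} O.~Angel and A.~E. Holroyd. Perfect shuffling by lazy swaps. \emph{Electron. Commun. Probab.}, 23, 2018.
\bibitem[Ar{\i}kan(2009)]{arikan2009} E.~Ar{\i}kan. Channel polarization. \emph{IEEE Trans. Inf. Theory}, 55(7), 2009.
\bibitem[Balle et~al.(2019)]{balle2019} B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem[Bell et~al.(2020)]{bell2020} J.~Bell, A.~Bellet, A.~Gasc\'on and T.~Kulkarni. Private protocols for $U$-statistics in the local model and beyond. \emph{AISTATS}, 2020.
\bibitem[Borcea et~al.(2009)]{borcea2009} J.~Borcea, P.~Br\"and\'en and T.~M. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22, 2009.
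\bibitem[Boyd et~al.(2006)]{boyd2006} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Randomized gossip algorithms. \emph{IEEE Trans. Inf. Theory}, 52(6), 2006.
\bibitem[Br\"and\'en(2007)]{branden2007} P.~Br\"and\'en. Polynomials with the half-plane property and matroid theory. \emph{Adv. Math.}, 216, 2007.
\bibitem[Cheu et~al.(2019)]{cheu2019} A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber and M.~Zhilyaev. Distributed differential privacy via shuffling. \emph{EUROCRYPT}, 2019.
\bibitem[Colin et~al.(2015)]{colin2015} I.~Colin, A.~Bellet, J.~Salmon and S.~Cl\'emen\c{c}on. Extending gossip algorithms to distributed estimation of $U$-statistics. \emph{NeurIPS}, 2015.
\bibitem[Colin et~al.(2016)]{colin2016} I.~Colin, A.~Bellet, J.~Salmon and S.~Cl\'emen\c{c}on. Gossip dual averaging for decentralized optimization of pairwise functions. \emph{ICML}, 2016.
\bibitem[Colin et~al.(2026)]{colin2026} I.~Colin, A.~Bellet, S.~Cl\'emen\c{c}on and J.~Salmon. On gossip algorithms for machine learning with pairwise objectives. \emph{TMLR}, 2026. arXiv:2603.24128.
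\bibitem[Cyffers and Bellet(2022)]{cyffers2022} E.~Cyffers and A.~Bellet. Privacy amplification by decentralization. \emph{AISTATS}, 2022.
\bibitem[Eldan(2013)]{eldan2013} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem[Erlingsson et~al.(2014)]{erlingsson2014} \'U.~Erlingsson, V.~Pihur and A.~Korolova. RAPPOR: randomized aggregatable privacy-preserving ordinal response. \emph{CCS}, 2014.
\bibitem[Erlingsson et~al.(2019)]{erlingsson2019} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar and A.~Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. \emph{SODA}, 2019.
\bibitem[Erlingsson et~al.(2020)]{erlingsson2020} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, S.~Song, K.~Talwar and A.~Thakurta. Encode, shuffle, analyze privacy revisited. arXiv:2001.03618, 2020.
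\bibitem[Feldman et~al.(2021)]{feldman2021} V.~Feldman, A.~McMillan and K.~Talwar. Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling. \emph{FOCS}, 2021.
\bibitem[Kairouz et~al.(2015)]{kairouz2015} P.~Kairouz, S.~Oh and P.~Viswanath. The composition theorem for differential privacy. \emph{ICML}, 2015.
\bibitem[Lehec(2013)]{lehec2013} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.
\bibitem[Liew et~al.(2022)]{liew2022} S.~P. Liew, T.~Takahashi, S.~Takagi, F.~Kato, Y.~Cao and M.~Yoshikawa. Network shuffling: privacy amplification via random walks. \emph{SIGMOD}, 2022.
\bibitem[Pelckmans and Suykens(2009)]{pelckmans2009} K.~Pelckmans and J.~Suykens. Gossip algorithms for computing $U$-statistics. \emph{IFAC Workshop on Estimation and Control of Networked Systems}, 2009.
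\bibitem[Samson(2000)]{samson2000} P.-M. Samson. Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.}, 28, 2000.
\bibitem[Takagi and Liew(2026)]{takagi2026} S.~Takagi and S.~P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.
\bibitem[Wu et~al.(2022)]{wu2022} H.~Wu, O.~Ohrimenko and A.~Wirth. Walking to hide: privacy amplification via random message exchanges in network. Preprint, 2022.
\end{thebibliography}

\appendix

\section{Additional notation}

Fix the schedule, the node $u$ and the values of the other nodes. Let $\cF_s$ be the $\sigma$-field generated by the first $s$ coins, and $J_s$ the position of the report of $u$ after step $s$, so that $J_0=u$ and $J_t=J$. Let $\eta^c(s)\in\X^n$ list the true values behind the reports held by the nodes after step $s$ when $x_u=c$, and put $\eta^c=\eta^c(t)$. These configurations use the same coins for all $c$, so they differ only at $J_s$. Given the coins, the view has density $\prod_iR_{\eta^a_i}(y_i)$ when $x_u=a$.

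\section{Upper bounds on the threshold}\label{app:upper}

\subsection{Preliminary Results}

Fix $j$ with $p_j>0$. Let $q_s(i)$ be the probability that a report at node $i$ after step $s$ ends at $j$. Then $q_s(J_s)$ is a martingale that starts at $p_j$ and ends at $\mathbb I\{J=j\}$. Define
\[
\rho_s:=q_s(J_s)/q_{s-1}(J_{s-1})\enspace,
\]
with $\rho_s=1$ if the denominator vanishes. We have $\E[\rho_s\mid\cF_{s-1}]=1$, and $\rho_s=1$ unless $J_{s-1}\in e_s$.

Say that step $s$ has \emph{class} $c$ if $J_{s-1}\in e_s$ and the report at the other endpoint has true value $c$. This event belongs to $\cF_{s-1}$. Let $\rho^{c,j}$ be the product of the $\rho_s$ over the steps of class $c$. By telescoping,
\begin{equation}\label{eq:factor}
\prod_c\rho^{c,j}=1/p_j\qquad\text{almost surely on }\{J=j\}\enspace.
\end{equation}

\begin{lemma}\label{lma:invisible}
For every $c$, we have $\E[\rho^{c,j}\mid\eta^c]=1$.
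\end{lemma}

\begin{proof}
Let $f$ be a function of the final configuration, and let $f_s(\xi)$ be its expectation when steps $s+1,\dots,t$ are applied to $\xi$. Consider the process
\[
f_s(\eta^c(s))\prod_{r\le s,\ r\text{ of class }c}\rho_r\enspace.
\]
At a step of class $c$, both endpoints carry the value $c$ in $\eta^c(s-1)$. This configuration is therefore unchanged whatever the coin, and $f_s(\eta^c(s))=f_{s-1}(\eta^c(s-1))$. The product gains a factor of conditional mean one. At any other step the product is unchanged, and the first factor keeps its conditional mean. The process is thus a martingale, which gives $\E[f(\eta^c)\rho^{c,j}]=\E f(\eta^c)$ for every $f$.
\end{proof}

For an event $\Omega\in\cF_t$, let $P_a^\Omega(A)$ be the probability, when $x_u=a$, that $\Omega$ occurs and the view lies in $A$. When $R_a,R_b\le e^{\eps_0}R_c$, put $\chi_c:=\int(R_a-R_b)^2/R_c$. Then $\chi_c\le e^{\eps_0}\int|R_a-R_b|\le2e^{\eps_0}$, and $\chi_b=\int R_a^2/R_b-1\le e^{\eps_0}$.

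\begin{lemma}\label{lma:piece}
Let $\gamma_1,\dots,\gamma_n>0$ and suppose that $\rho^{c,J}\ge1/\gamma_J$ on $\Omega$. Then
\[
\|P_a^\Omega-P_b^\Omega\|_1\le\sqrt{\chi_c\,\E[\gamma_J\mathbb I_\Omega]}\enspace.
\]
\end{lemma}

\begin{proof}
Let $\nu_j=\PP(\Omega,\,J=j\mid\eta^c)$. Markov's inequality and Lemma~\ref{lma:invisible} give $\nu_j\le\gamma_j$. Moreover $\nu_j=0$ unless $\eta^c_j=c$. Since $\eta^a$, $\eta^b$ and $\eta^c$ differ only at $J$, the density of $P_a^\Omega-P_b^\Omega$ is
\[
\E\bigg[\prod_iR_{\eta^c_i}(y_i)\ \sum_j\nu_j\,\frac{R_a(y_j)-R_b(y_j)}{R_c(y_j)}\bigg]\enspace.
\]
Fix $\eta^c$. Under the product density, the ratios with $\nu_j>0$ are independent and centered, with variance $\chi_c$. The Cauchy--Schwarz inequality yields
\[
\|P_a^\Omega-P_b^\Omega\|_1^2\le\chi_c\,\E\sum_j\nu_j^2\le\chi_c\sum_j\gamma_j\,\PP(\Omega,\,J=j)\enspace.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

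By \eqref{eq:factor}, almost surely some $c$ satisfies $\rho^{c,J}\ge p_J^{-1/k}$. Let $\Omega_c$ be the event that $c$ is the first such value in a fixed ordering of $\X$. These events partition the probability space up to a null set. Lemma~\ref{lma:piece} with $\gamma_j=p_j^{1/k}$ and the Cauchy--Schwarz inequality give
\[
\|P_a-P_b\|_1\le\sum_c\sqrt{2e^{\eps_0}\,\E\big[p_J^{1/k}\mathbb I_{\Omega_c}\big]}\le\sqrt{2k\,e^{\eps_0}\,\E\big[p_J^{1/k}\big]}\enspace.
\]
Since $\E[p_J]=1/N$, Jensen's inequality gives $\E[p_J^{1/k}]\le N^{-1/k}$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Fix $j$ with $p_j>0$, and let $\QQ=\PP(\cdot\mid J=j)$ and $\ell=\log(1/p_j)$. For $v\ne u$, let $S_v$ be the set of steps at which the reports of $u$ and $v$ occupy the two endpoints of the active edge. Put $\ell_v=\sum_{s\in S_v}\log\rho_s$. Under $\QQ$ we have $\sum_v\ell_v=\ell$.

\begin{lemma}[No dominant partner]\label{lma:partners}
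For a fair schedule, $\E_\QQ\sum_v\ell_v^2\le12\,\ell$.
\end{lemma}

\begin{proof}
Given $\cF_{s-1}$, the factor $\rho_s$ equals $1\pm d_s$ with probability $1/2$ each under $\PP$, for some $\cF_{s-1}$-measurable $d_s\in[0,1]$. The density of $\QQ$ on $\cF_s$ is $q_s(J_s)/p_j$, so under $\QQ$ these probabilities become $(1\pm d_s)/2$. Let $\mu_s=\E_\QQ[\log\rho_s\mid\cF_{s-1}]=\sum_{m\ge1}d_s^{2m}/(2m(2m-1))$. Then
\[
\tfrac12d_s^2\le\mu_s\le d_s^2\enspace,\qquad
\mathrm{Var}_\QQ(\log\rho_s\mid\cF_{s-1})=(1-d_s^2)\,\mathrm{artanh}^2d_s\le d_s^2\le2\mu_s\enspace,
\]
the variance being zero if $d_s=1$. Let $D_v=\sum_{s\in S_v}\mu_s$. As $\{s\in S_v\}\in\cF_{s-1}$, the difference $\ell_v-D_v$ is a sum of martingale increments. Hence
\begin{equation}\label{eq:mart}
\E_\QQ\sum_vD_v=\ell\enspace,\qquad\E_\QQ(\ell_v-D_v)^2\le2\,\E_\QQ D_v\enspace.
\end{equation}

Let $V_s$ be the position of the report of $v$ and $W_s=\sqrt{q_s(V_s)/q_s(J_s)}$. We claim that $W_s+\frac12\sum_{r\in S_v,\,r\le s}\mu_r$ is a $\QQ$-supermartingale. If step $s$ involves neither report, $W$ is unchanged. If it involves only that of $v$, the coin is fair under $\QQ$ and Jensen's inequality applies. If it involves only that of $u$, then $W$ is multiplied by $\rho_s^{-1/2}$, whose conditional mean under $\QQ$ is $\E[\rho_s^{1/2}\mid\cF_{s-1}]\le1$. Finally let $s\in S_v$. Because the swap is fair, $q_{s-1}$ takes the same value at both endpoints. Thus $W_{s-1}=1$, while
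\[
\E_\QQ[W_s\mid\cF_{s-1}]=\sqrt{1-d_s^2}\le1-\tfrac12\mu_s\enspace.
\]
This proves the claim. Since $W\ge0$, it follows that $\E_\QQ[\sum_{r\in S_v,\,r\ge s}\mu_r\mid\cF_{s-1}]\le2$ on $\{s\in S_v\}$. Therefore
\[
\E_\QQ D_v^2\le2\,\E_\QQ\sum_{s\in S_v}\mu_s\sum_{r\in S_v,\,r\ge s}\mu_r\le4\,\E_\QQ D_v\enspace.
\]
We conclude with \eqref{eq:mart} and $\ell_v^2\le2D_v^2+2(\ell_v-D_v)^2$.
\end{proof}

We now prove the theorem. Fix $a,b\in\X$, and let $\beta=e^{-\eps_0}$ and $w=\beta\log N$. If $w<8\eps_0$, the claimed bound exceeds one, so assume $w\ge8\eps_0$.

For $v\ne u$, write $R_{x_v}=\beta R_b+(1-\beta)R'_v$, where $R'_v$ is a probability density, and add to the alphabet a new symbol whose report has density $R'_v$. Draw independent Bernoulli variables $\xi_v$ of mean $\beta$. Give node $v$ the value $b$ if $\xi_v=1$, and its new symbol otherwise. This leaves $P_a$ and $P_b$ unchanged, and now $\log\rho^{b,j}=\sum_v\xi_v\ell_v$ on $\{J=j\}$.

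Let $\Omega=\{\rho^{b,J}\ge e^{w/4}\}$. Given coins for which $J=j$, the sum $\sum_v\xi_v\ell_v$ has mean $\beta\ell$ and variance at most $\beta\sum_v\ell_v^2$. If $p_j\le N^{-1/2}$, then $\beta\ell\ge w/2$, and Chebyshev's inequality together with Lemma~\ref{lma:partners} gives
\[
\PP(\Omega^c\mid J=j)\le\frac{12\beta\ell}{(\beta\ell/2)^2}\le\frac{96}w\enspace.
\]
By Markov's inequality, $\PP(p_J>N^{-1/2})\le N^{-1/2}\le1/\log N\le1/w$. Hence $\PP(\Omega^c)\le97/w$. Apply Lemma~\ref{lma:piece} given $\xi$, with $c=b$ and $\gamma_j=e^{-w/4}$, and average over $\xi$:
\[
\tfrac12\|P_a-P_b\|_1\le\frac{97}w+\tfrac12e^{\eps_0/2-w/8}\le\frac{97}w+\tfrac12e^{-w/16}\le\frac{100}w\enspace.
\]
This implies the stated bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

A \emph{block} consists of a tree, an entry node, fixed values at all other nodes, and a fair schedule that uses each edge once and sends the report of the entry to a uniform node. Let $Q_a$ be the law of the view of the block when the entry has value $a$. A single node is a block, with $Q_a=R_a$.

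Given a block and $c\in[k]$, we define its \emph{dilution in $c$}. Take $M$ copies of the block. The entry of the first copy is the new entry, and the other $M-1$ entries receive the value $c$. For $l=0,\dots,\log_2M-1$ in turn, perform a fair swap between entries $i$ and $i+2^l$ for each $i\le2^l$. This sends the report of the first entry to a uniform entry. Then run the schedules of the $M$ copies. The result is a block with $M$ times as many nodes, whose laws are
\begin{equation}\label{eq:dilute}
Q'_a=\frac1M\sum_{i=1}^MQ_c^{\otimes(i-1)}\otimes Q_a\otimes Q_c^{\otimes(M-i)}\enspace.
\end{equation}
Starting from a single node, dilute successively in $k,k-1,\dots,1$, and let $u$ be the final entry. Then $N_u=n=M^k$. We show that $x_u=1$ can be distinguished from $x_u=2$.

\paragraph{The first $k-2$ dilutions.}
As in the analysis of polar codes \citep{arikan2009}, we track the Bhattacharyya coefficients $B(a,b)=\sum_y\sqrt{Q_a(y)Q_b(y)}$. Expand $Q'_aQ'_b$ by \eqref{eq:dilute} and use the subadditivity of the square root. There are $M$ diagonal and $M(M-1)$ off-diagonal terms, so
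\[
B'(a,b)\le B(a,b)+(M-1)\,B(a,c)\,B(b,c)\enspace.
\]
Let $B$ be the largest coefficient between two distinct values not yet used for dilution. One dilution gives $B'\le B+(M-1)B^2$, and hence $1/B'\ge1/B-(M-1)$. Suppose that $M\le e^{\eps_0/2}/(6k)$. Initially,
\[
B=\frac{2e^{\eps_0/2}+k-2}{e^{\eps_0}+k-1}\le3e^{-\eps_0/2}\enspace.
\]
After the dilutions in $k,\dots,3$, we therefore have $1/B(1,2)\ge e^{\eps_0/2}/3-kM\ge kM$. Let $\alpha_1$ and $\alpha_2$ be the error probabilities, under $Q_1$ and $Q_2$, of the likelihood ratio test between these two laws. As $\alpha_1+\alpha_2=\sum_y\min\{Q_1(y),Q_2(y)\}\le B(1,2)$, we obtain
\begin{equation}\label{eq:errors}
M(\alpha_1+\alpha_2)\le1/2\enspace.
\end{equation}
Suppose instead that $k=2$ and $M\le(1+e^{\eps_0})/4$. Then no dilution has yet taken place, $\alpha_1=\alpha_2=1/(1+e^{\eps_0})$, and \eqref{eq:errors} holds too.

\paragraph{The last two dilutions.}
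After diluting in $2$, apply the test to each copy and answer $1$ if at least one copy does. The error probabilities are at most $\alpha_1$ and $M\alpha_2$. After diluting in $1$, apply this new test to each copy and answer $2$ if at least one copy does. The error probabilities are at most $M\alpha_1$ and $M\alpha_2$. By \eqref{eq:errors}, $\Adv_u\ge1/2$. \qed

\section{Binary data}\label{app:bits}

\subsection{Concavity of the Likelihood Ratio}

Let $\HH$ be the open upper half-plane. A polynomial is \emph{stable} if it has no zero with all variables in $\HH$. We use two known facts about a stable polynomial $G$ that has nonnegative coefficients and degree at most one in each variable.
\begin{enumerate}
\item[(F1)] If $G'$ is obtained from $G$ by exchanging two variables and $\theta\in[0,1]$, then $(1-\theta)G+\theta G'$ is stable \citep[Theorem 4.20]{borcea2009}.
\item[(F2)] At all real points, $G\,\partial_i\partial_jG\le\partial_iG\,\partial_jG$ \citep[Theorem 5.6]{branden2007}.
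\end{enumerate}
For $a\in\{0,1\}$, let $Z_a(z)=\E\prod_iz_i^{\eta^a_i}$. For $y\in\R^n$, with exponentials taken coordinatewise, define
\[
\Lambda(y)=\frac{Z_1(e^y)}{Z_0(e^y)}\enspace,\qquad g=\nabla\Lambda\enspace,\qquad m(y)=\nabla_y\log Z_0(e^y)\enspace,\qquad\Sigma=\nabla m\enspace.
\]
Then $\Lambda(0)=1$ and $g(0)=\E[\eta^1-\eta^0]=p$. The vector $m(y)\in[0,1]^n$ and the matrix $\Sigma(y)$ are the mean and covariance of $\eta^0$ under its law tilted by $e^{\langle y,\eta^0\rangle}$.

\begin{lemma}\label{lma:concave}
For all $y,y'\in\R^n$:
\begin{enumerate}
\item[(a)] $\Lambda(y')\le\Lambda(y)+\sum_ig_i(y)\,(e^{y'_i-y_i}-1)$;
\item[(b)] $-\diag(g)\preceq\nabla^2\Lambda\preceq\diag(g)$, and consequently $g\ge0$ and $\|\nabla^2\Lambda\|_{\mathrm F}\le\|g\|$;
\item[(c)] $0\preceq\Sigma\preceq\frac12\mathbf I_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Before any swap, $Z_0$ is a monomial and $Z_1+wZ_0=(z_u+w)Z_0$, where $w$ is an additional variable. Both polynomials are stable, and they remain so by (F1). Thus $\Psi=Z_1/Z_0$ is holomorphic on $\HH^n$ with $\mathrm{Im}\,\Psi\ge0$. It is homogeneous of degree one, since swaps preserve the number of ones.

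A classical argument shows that such a function is concave on $(0,\infty)^n$. For $z\in(0,\infty)^n$ and $v\in\R^n$, the real rational function $\zeta\mapsto\Psi(\zeta z+v)$ has nonnegative imaginary part on $\HH$. It therefore has the form $\alpha\zeta+\alpha'-\sum_l\gamma_l/(\zeta-\zeta_l)$, with real $\alpha,\alpha',\zeta_l$ and $\gamma_l\ge0$. By homogeneity it also equals
\[
\zeta\,\Psi(z+v/\zeta)=\zeta\,\Psi(z)+v^\top\nabla\Psi(z)+\frac{v^\top\nabla^2\Psi(z)\,v}{2\zeta}+O(\zeta^{-2})\qquad(\zeta\to\infty)\enspace.
\]
Comparing coefficients gives $v^\top\nabla^2\Psi(z)v=-2\sum_l\gamma_l\le0$.

Item (a) is the tangent inequality for $\Psi$. By the chain rule, the concavity of $\Psi$ also gives $\nabla^2\Lambda\preceq\diag(g)$. Now complement all the data bits. The ratio $\Psi$ becomes $z\mapsto1/\Psi(1/z)$, which is therefore concave and positive. So $z\mapsto\Psi(1/z)$ is convex, and the chain rule at $z=e^{-y}$ gives $\nabla^2\Lambda\succeq-\diag(g)$. Adding the two inequalities shows that $g\ge0$. The product of two positive semidefinite matrices has nonnegative trace, whence
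\[
0\le\tr\big[(\diag(g)-\nabla^2\Lambda)(\diag(g)+\nabla^2\Lambda)\big]=\|g\|^2-\|\nabla^2\Lambda\|_{\mathrm F}^2\enspace.
\]

For (c), the off-diagonal entries of the covariance matrix $\Sigma$ are nonpositive by (F2). Its rows sum to zero because $\sum_i\eta^0_i$ is constant, and its diagonal entries are at most $1/4$. Gershgorin's theorem concludes.
\end{proof}

\subsection{Gradual Observation}

We observe the final bits through Gaussian noise, as in stochastic localization \citep{eldan2013}. Let $\PP_a$ be the law of the process
\[
Y_\tau=\tau\,(\eta^a-\tfrac12\one)+B_\tau\enspace,\qquad0\le\tau\le T\enspace,
\]
where $B$ is an independent Brownian motion in $\R^n$. Up to time $\tau$, its density with respect to Wiener measure is $e^{-n\tau/8-\langle\one,Y_\tau\rangle/2}Z_a(e^{Y_\tau})$. It follows that $\mathrm d\PP_1/\mathrm d\PP_0=\Lambda(Y_T)$. By Girsanov's theorem, $Y$ is under $\PP_0$ the diffusion started at $0$ with generator
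\[
\cL=\tfrac12\sum_i\partial_i^2+\sum_i(m_i-\tfrac12)\,\partial_i\enspace.
\]

\begin{lemma}\label{lma:growth}
We have $\E_0\|g(Y_T)\|^2\le e^T/N$.
\end{lemma}

\begin{proof}
Since the coordinates of $\eta^a$ are bits, both functions $y\mapsto Z_a(e^y)$ are annihilated by $\partial_i^2-\partial_i$. For their ratio, this means $\partial_i^2\Lambda=(1-2m_i)\,\partial_i\Lambda$, so that $\cL\Lambda=0$. Differentiating this identity gives $\cL g=-\Sigma g$. By Lemma~\ref{lma:concave},
\[
\cL\|g\|^2=-2\,g^\top\Sigma g+\|\nabla^2\Lambda\|_{\mathrm F}^2\le\|g\|^2\enspace.
\]
The drift is bounded, and $\Lambda$ and its derivatives grow at most exponentially. It\^o's formula and Gr\"onwall's lemma therefore apply, and $\|g(0)\|^2=1/N$.
\end{proof}

\begin{remark}
Applying the lemma at each time $\tau\le T$ and using It\^o's isometry gives $\chi^2(\PP_1\|\PP_0)\le(e^T-1)/N$. Equality holds when all other bits are zero, since then $\Lambda(y)=\sum_jp_je^{y_j}$. For bits reported with Gaussian noise of variance $1/T$, the worst-case $\chi^2$ divergence is thus exactly $(e^T-1)/N$ on every schedule.
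\end{remark}

Now let $\kappa>0$. Given $Y_T$, draw independent bits, the $i$-th of which equals one with probability $1/(1+e^{-\kappa Y_{T,i}})$. These bits are those of $\eta^a$, each flipped independently with probability
\[
\pi(\kappa,T)=\E\big[1/(1+e^{\kappa G})\big]\enspace,\qquad G\sim\mathcal N(T/2,T)\enspace.
\]
In the next lemma, $P_a$ denotes their law, which is the law of the view under randomized response with this flip probability. The proof couples two processes through the F\"ollmer drift \citep[see][]{lehec2013}, and combines the coupling with a tangent inequality in the manner of \citet{samson2000}.

\begin{lemma}\label{lma:tail}
Let $K=(1+\kappa)T$ and $\Gamma_0=K^{-1}(e^K-1)\sqrt{2e^T(e^T-1)}$. For every nonempty $A\subset\{0,1\}^n$,
\[
\frac{P_1(A)}{P_0(A)}\le1+\Gamma_0\sqrt{\frac{\log(1/P_0(A))}{N}}\enspace.
\]
\end{lemma}

\begin{proof}
Let $F(y)\in(0,1]$ be the probability that the bits fall in $A$ given $Y_T=y$. It is a sum of products of logistic functions, so $|\partial_i\log F|\le\kappa$. Let $\QQ$ have density $F(Y_T)/P_0(A)$ with respect to $\PP_0$. Then $P_1(A)/P_0(A)=\E_\QQ\Lambda(Y_T)$.

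Under $\PP_0$, the conditional expectation of $F(Y_T)$ given the path up to time $\tau$ is $\Phi_\tau(Y_\tau)/Z_0(e^{Y_\tau})$, where
\[
\Phi_\tau(y)=\E\Big[e^{\langle y,\eta^0\rangle}F\big(y+(T-\tau)(\eta^0-\tfrac12\one)+B_{T-\tau}\big)\Big]\enspace.
\]
We have $\partial_i\log\Phi_\tau\in[-\kappa,1+\kappa]$. Hence $v_\tau=\nabla\log\Phi_\tau(Y_\tau)-m(Y_\tau)$ is bounded, and Girsanov's theorem provides a $\QQ$-Brownian motion $W$ such that
\begin{equation}\label{eq:entropy}
\mathrm dY_\tau=\big(m(Y_\tau)-\tfrac12\one+v_\tau\big)\mathrm d\tau+\mathrm dW_\tau\enspace,\qquad
\tfrac12\E_\QQ\!\int_0^T\!\|v_\tau\|^2\mathrm d\tau=\E_\QQ\log\frac{F(Y_T)}{P_0(A)}\le\log\frac1{P_0(A)}\enspace.
\end{equation}
By Lemma~\ref{lma:concave}(c), $m$ is $\frac12$-Lipschitz. Let $\tilde Y$ be the strong solution of $\mathrm d\tilde Y_\tau=(m(\tilde Y_\tau)-\frac12\one)\mathrm d\tau+\mathrm dW_\tau$ started at $0$. Its law under $\QQ$ is $\PP_0$. The difference $D=Y-\tilde Y$ satisfies
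\[
\dot D_\tau=\nabla\log\Phi_\tau(Y_\tau)-m(\tilde Y_\tau)=m(Y_\tau)-m(\tilde Y_\tau)+v_\tau\enspace.
\]
The first expression shows that every coordinate of $D_T$ is at most $K$. The second, with Gr\"onwall's lemma, gives $\|D_T\|\le\int_0^Te^{(T-\tau)/2}\|v_\tau\|\,\mathrm d\tau$. By the Cauchy--Schwarz inequality and \eqref{eq:entropy},
\[
\E_\QQ\|D_T\|^2\le2(e^T-1)\log(1/P_0(A))\enspace.
\]
For $x\le K$ we have $e^x-1\le K^{-1}(e^K-1)|x|$. Since $g\ge0$, Lemma~\ref{lma:concave}(a) yields
\[
\Lambda(Y_T)\le\Lambda(\tilde Y_T)+K^{-1}(e^K-1)\,\|g(\tilde Y_T)\|\,\|D_T\|\enspace.
\]
Take expectations under $\QQ$. The first term has mean one, and the second is bounded by the Cauchy--Schwarz inequality and Lemma~\ref{lma:growth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bits}}

\paragraph{From Lemma~\ref{lma:tail} to privacy.}
Let $\ell=\log(1/\delta)\ge1$. Suppose that $P_1(A)>\delta$ and that $w=\log(P_1(A)/P_0(A))$ is positive. Then $\log(1/P_0(A))\le\ell+w\le\ell(1+w)$, so
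\[
w\sqrt{1+w}\le e^w-1\le\Gamma_0\sqrt{\ell(1+w)/N}\enspace.
\]
Thus $w\le\Gamma_0\sqrt{\ell/N}$. In every case, $P_1(A)\le e^{\Gamma_0\sqrt{\ell/N}}P_0(A)+\delta$. Complementing all bits gives the same inequality with $P_0$ and $P_1$ exchanged.

\paragraph{Choice of $\kappa$ and $T$.}
Every $\eps_0$-locally private randomizer on two values is a post-processing of randomized response with flip probability $1/(1+e^{\eps_0})$ \citep{kairouz2015}, and hence with any smaller flip probability. Post-processing each report commutes with the swaps. It therefore suffices to choose $\kappa$ and $T$ so that $\pi(\kappa,T)\le1/(1+e^{\eps_0})$ and $\Gamma_0\le\Gamma(\eps_0)$.

For $\eps_0>1/2$, take $\kappa=1/2$ and $T=8\log(1+e^{\eps_0})$. Then $\pi\le\E e^{-G/2}=e^{-T/8}$, as required. Since $K=3T/2\ge\sqrt2$, we have $\Gamma_0\le e^{5T/2}=(1+e^{\eps_0})^{20}$.

For $\eps_0\le1/2$, take $\kappa=1/\eps_0$ and $T=4\eps_0^2$. With $X$ a standard Gaussian variable,
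\[
1-2\pi=\E\tanh(X+\eps_0)=e^{-\eps_0^2/2}\,\E[\tanh X\,\sinh(\eps_0X)]\ge\eps_0\,e^{-1/8}\,\E[X\tanh X]\enspace.
\]
Integration by parts gives $\E[X\tanh X]=\E[\cosh^{-2}X]\ge\E e^{-X^2}=1/\sqrt3$. So $1-2\pi\ge\eps_0/2\ge\tanh(\eps_0/2)$, as required. Here $K\le3$ and $T\le1$, whence
\[
\Gamma_0\le\tfrac13(e^3-1)\sqrt{2e(e-1)T}\le40\,\eps_0\enspace.
\]

\paragraph{The converse.}
Let all other bits be zero. Then $P_0=R_0^{\otimes n}$ and $\mathrm dP_1/\mathrm dP_0-1=\sum_jp_jX_j$, where the $X_j$ are i.i.d.\ and centered under $P_0$, with $\E|X_j|=2\tanh(\eps_0/2)$. Let $\sigma_j$ be independent uniform signs. Symmetrization, Jensen's inequality and Khintchine's inequality with its optimal constant give
\[
\|P_1-P_0\|_1\ge\tfrac12\,\E\Big|\sum_jp_j\sigma_j|X_j|\Big|\ge\tanh(\eps_0/2)\,\E\Big|\sum_jp_j\sigma_j\Big|\ge\frac{\tanh(\eps_0/2)}{\sqrt{2N}}\enspace.
\]
On the other hand, $(\eps,\delta)$-privacy implies $\frac12\|P_1-P_0\|_1\le1-e^{-\eps}+\delta\le\eps+\delta$. \qed

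\section{Proof of Proposition~\ref{prop:crowd}}\label{app:crowd}

This is a standard Nash-type argument. Let $p(s)$ be the law of $J_s$ given the edges, and put $f=p(s)-\one/n$, so that $\|p(s)\|^2=1/n+\|f\|^2$. A fair swap on $\{i,j\}$ decreases $\|f\|^2$ by $(f_i-f_j)^2/2$. For a uniform edge, the expected decrease is $f^\top\mathbf Lf/(2|\cE|)$. The first bound follows from $f^\top\mathbf Lf\ge\lambda_{n-1}\|f\|^2$.

For the second, suppose $f\ne0$ and let $\mu=\max_if_i$. Then $\|f\|^2=\langle p(s),f\rangle\le\mu$. The set $\{i:f_i>\mu/2\}$ is a proper subset of $[n]$ with at most $2/\mu$ elements. A shortest path from a maximizer of $f$ to the complement of this set has at most $2/\mu$ edges, and $f$ drops by at least $\mu/2$ along it. The Cauchy--Schwarz inequality gives $f^\top\mathbf Lf\ge\mu^3/8\ge\|f\|^6/8$.

By Jensen's inequality, $r_s=\E\|p(s)-\one/n\|^2$ therefore satisfies $r_{s+1}\le r_s(1-r_s^2/(16|\cE|))$. As long as these numbers are positive, $r_{s+1}^{-2}\ge r_s^{-2}+1/(8|\cE|)$. Hence $r_t\le\sqrt{8|\cE|/t}$. \qed

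\end{document}
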